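\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\size}{|\mathcal I|}
\allowdisplaybreaks

\begin{document}
\title{Approximation Schemes for Fixed-Horizon Weakly Coupled MDPs and Multi-Task Co-scheduling at Every System Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-task remote inference system must decide in every slot which features its sources compute and which they transmit. This is a weakly coupled Markov decision process (MDP) with one computation budget per source and shared communication budgets. Its known guarantees rest on a Lagrangian bound and take effect as all budgets grow. With small budgets, that bound can be loose by a constant factor, however many sources there are. We show that near-optimal scheduling needs no such scaling. Let the tasks be arbitrary independent finite MDPs with nonnegative rewards. Fix the horizon and the number of shared resources, and let each action use a bounded integer amount of each resource. Then a feasible polynomial-time policy earns a $1-\varepsilon$ fraction of the true optimum, for all budgets and any number of sources. If each source has a bounded number of tasks, which covers all restless bandits, the policy is deterministic and the degree of the polynomial is independent of $\varepsilon$ and of the horizon. Otherwise the policy is randomized, and a task's first action must use its source's processor. Arbitrary resource requirements are handled with $1+\varepsilon$ times the shared budgets. For a fixed discount factor, we obtain an approximation scheme for the age-based co-scheduling problem of Shisher, Piaseczny, Sun and Brinton, with bounded channel requirements, non-monotonic errors and erasures. Unless $\mathrm{NP}=\mathrm{RP}$, the restrictions on the horizon, the number of resources and the requirements cannot be dropped. The constant in the running time is very large, so the results concern complexity rather than practice.
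\end{abstract}

\section{Introduction}
Cameras, vehicles and wearable devices increasingly supply features to inference models that run elsewhere. A device often serves several tasks, but can evaluate only a few feature generators at a time. The devices also compete for wireless channels. A task that is passed over must work with an old feature, and its error depends on the Age of Information (AoI) of that feature, not always monotonically \cite{timely}.

Shisher, Piaseczny, Sun and Brinton \cite{source} formulated this multi-task remote inference (MTRI) problem as a weakly coupled MDP. They price the constraints with Lagrange multipliers and serve tasks in order of a gain index. Their guarantee concerns a system in which the number $M$ of sources is fixed, while every task and every budget is multiplied by $r$. The stated gap is of order $r^{-1/2}$.

An edge network usually grows in a different way. It gains more devices, and each device remains small. For example, one experiment in \cite{source} increases $M$ with two tasks and one computation per source. In this regime, the Lagrangian bound need not approach the optimum. Suppose that channels are plentiful, that each of the two tasks of a source independently has an event with probability $1/2$, and that processing an event earns one unit. The relaxation enforces the budget only in expectation and earns $M$. No feasible policy earns more than $3M/4$. A guarantee for such systems has to be proved against the true optimum, whose state and action spaces are both exponentially large. This leads to the following question:
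\begin{quote}
\textbf{\textit{Can a polynomial-time co-scheduling policy come arbitrarily close to the optimum for every number of sources, every collection of tasks and every choice of budgets?}}
\end{quote}

\subsection{Outline and Summary of Contributions}
\begin{itemize}[leftmargin=4mm]
\item We let each task be an arbitrary finite MDP with nonnegative rewards (Sec.~\ref{sec:model}\&\ref{sec:problem}). This includes AoI penalties, erasures, buffered features and signal-aware scheduling. With one task per source, it is the general weakly coupled MDP with budget constraints and an idle action.

\item We show that rare, very large values can be accounted for one task at a time (Lemma~\ref{lem:tail}). For a fixed horizon $T$ and a fixed number $d$ of shared resources, the remaining bounded value function is approximately a function of boundedly many sums over the sources (Sec.~\ref{sec:relax}). The number of sums does not depend on the numbers of sources, states or actions.

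\item For fixed $T$ and $d$, we obtain a policy that earns $(1-\varepsilon)\OPT$ (Theorem~\ref{thm:main}). It meets every budget if the communication requirements are bounded integers, and otherwise exceeds the shared budgets by a factor of at most $1+\varepsilon$. With boundedly many tasks per source, it runs in time $f\cdot\size^{O(1)}$, where $\size$ is the input length and $f$ does not depend on the system size. With arbitrarily many, it is still polynomial under Assumption~\ref{as:first}.

\item For a fixed discount factor and bounded channel requirements, we deduce an approximation scheme for the problem of \cite{source}, with arbitrary weights and erasure probabilities (Theorem~\ref{thm:aoi}).

\item We prove that, unless $\mathrm{NP}=\mathrm{RP}$, there is no such scheme if $T$ or $d$ is part of the input, or if unbounded requirements must fit the budget exactly (Theorem~\ref{thm:hard}).
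\end{itemize}

\subsection{Related Works}
Most guarantees for weakly coupled MDPs descend from Whittle's relaxation \cite{whittle}. The analysis in \cite{source} builds on the reoptimized fluid policies of Brown and Zhang \cite{brown}. For $K$ fully heterogeneous arms, Zhang, Hong and Wang \cite{zhang} obtain an $O(1/\sqrt K)$ gap per arm in average reward. Rates close to $1/K$ hold under further conditions \cite{yan,hong}. These results let the budgets grow with $K$ and measure the gap additively. Their policies are far cheaper than ours, and some cover infinite horizons. They give no relative guarantee when a budget is small, or when a few tasks or rare events carry most of the value.

Restless bandits are PSPACE-hard in general \cite{pt}. Relative guarantees are known for special arms. Examples are constant factors for monotone bandits \cite{guha}, and approximation schemes for concave recharging bandits \cite{recharging} and for pinwheel scheduling \cite{pinwheel}. Closest to our work are the approximation schemes for stochastic knapsack \cite{bgk,liyuan}, stochastic probing \cite{fu,segev} and online selection under laminar constraints \cite{anari}. There, each item is a random variable that is revealed once, and many rounds are allowed. Here the number of rounds is fixed, but all tasks evolve and are controlled simultaneously. To our knowledge, no approximation scheme was known for general fixed-horizon restless bandits. Non-adaptive ProbeMax, for which \cite{segev} gives an efficient scheme, is a case of Theorem~\ref{thm:main} with $T=d=2$.

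Several of our tools are borrowed. Li and Deshpande \cite{lideshpande} linearize expected utilities by exponential sums. Enumerating large items and rounding the rest by linear programming follows \cite{frieze} and the Shapley--Folkman lemma \cite{starr}. We also use fractional subadditivity \cite{feige}, sparse sampling \cite{kearns} and the random partitioning of allocation problems \cite{pop}. The main new steps are Lemma~\ref{lem:tail} and Lemma~\ref{lem:max}. The latter shows that the maximum over joint actions, \emph{as a function of the joint state}, again depends on boundedly many sums. This is what allows backward induction to continue.

\section{System Model}\label{sec:model}
\subsection{Overview}
There are $M$ sources and $K$ tasks. Source $m$ owns a set $\mathcal K_m$ of $k_m$ tasks, and these sets partition $\{1,\dots,K\}$. Task $i$ is a finite MDP with a given initial state. In each slot, the scheduler sees the joint state $s=(s_i)_i$ and selects a joint action $a=(a_i)_i$. The tasks then make their transitions independently. Every state has an \emph{idle} action, under which the state may still change. All data are rational and are listed explicitly, task by task, in an input of length $\size$.

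\subsection{Computation Model}
An action uses $c_i(s_i,a_i)\in\{0,1\}$ units of its source's processor, and idling uses none. Source $m$ has an integer budget $C_m\ge1$. For sources with many tasks, we will use the following condition. It expresses that a feature must be generated before anything can be done with it.

\begin{assumption}\label{as:first}
In every state that a task can reach from its initial state by idling alone, each non-idle action has $c_i=1$.
\end{assumption}

\subsection{Communication Model}
There are $d$ shared resources, such as frequency bands, with positive budgets $N=(N_1,\dots,N_d)$. An action uses $n_i(s_i,a_i)\in\mathbb R_+^d$, and idling uses nothing. Actions that exceed $N$ on their own are deleted at the outset. We call the requirements \emph{$n_{\max}$-bounded} if all their entries are integers of size at most $n_{\max}$. In that case we take $N$ to be integral.

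\subsection{Inference Model}
Task $i$ incurs a weighted inference error $e_i(s_i,a_i)$ per slot.

In an \emph{AoI task}, the state is the age $\delta$ of the receiver's feature and $e_i=w_ip_i(\delta)$. The function $p_i$ is arbitrary up to a largest tabulated age and constant afterwards. The only non-idle action generates and sends a feature, using one computation and $n_i$ channels. With probability $q_i$ the next age is $1$. Otherwise, or if the task idles, the age grows by one. The model of \cite{source}, with tabulated error functions, is the case $d=1$ and $q_i=1$.

Other choices of state give richer models. The state may include the content of an initially empty buffer, so that generation and transmission are separate actions. It may also include the value of a Markov signal that belongs to the task.

\section{Scheduling Problem Formulation}\label{sec:problem}
\subsection{Scheduling Policy and Optimization}
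Policies are causal and may be randomized. A policy is \emph{feasible} if, in every slot and on every sample path,
\begin{align}
\textstyle\sum_{i\in\mathcal K_m}c_i(s_i,a_i)&\le C_m,\quad m=1,\dots,M,\label{eq:comp}\\
\textstyle\sum_{i=1}^K n_i(s_i,a_i)&\le N.\label{eq:comm}
\end{align}
As in \cite{source}, its error for a discount factor $\gamma\in(0,1)$ is
\begin{equation}\label{eq:error}
\bar p_\pi=\frac1K\sum_{t\ge0}\gamma^t\sum_{i=1}^K\E_\pi\big[e_i(s_i(t),a_i(t))\big].
\end{equation}
Let $\bar p_{opt}$ be the minimum over feasible policies, and put $\bar p_{\max}=\sum_i\max e_i/(K(1-\gamma))$.

\subsection{Weakly Coupled MDP Formulation}
Our main result concerns the finite-horizon problem
\begin{equation}\label{eq:main}
\OPT=\max_{\pi\text{ feasible}}\ \E_\pi\sum_{t=0}^{T-1}\sum_{i=1}^K r_{i,t}(s_i(t),a_i(t)),
\end{equation}
with arbitrary rewards $r_{i,t}\ge0$. We assume no bound on the ratios of rewards and no lower bound on transition probabilities. Problem \eqref{eq:error} will be reduced to \eqref{eq:main} by rewarding the error reduction $\max e_i-e_i$.

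\noindent\textbf{Solution approach.} Sec.~\ref{sec:relax} replaces the Bellman recursion of \eqref{eq:main} by a bounded, Lipschitz surrogate and solves it by backward induction on compressed functions. Sec.~\ref{sec:policy} re-solves the surrogate in each slot, at the scale of the current state.

Below, $f$ denotes a computable function of the indicated parameters, which may change from one statement to the next. We write $x\wedge y$ for the coordinatewise minimum and $x_+$ for $\max(x,0)$.

\section{Problem Relaxation}\label{sec:relax}
\subsection{A Bounded Surrogate Problem}
Fix $\eta\in(0,1)$. Let $V_t(s)$ be the optimal expected reward from slot $t$ onward, with $V_T=0$. Let $V_t^+$ and $Q_t^+$ be the value and action value functions when $N$ is replaced by $(1+\eta)N$. The \emph{solo value} $v_{i,t}(s_i)$ is the optimal value of task $i$ alone, which dynamic programming computes exactly. Clearly,
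\begin{equation}\label{eq:solo}
\max_i v_{i,t}(s_i)\le V_t(s)\le\sum_i v_{i,t}(s_i).
\end{equation}

Simply capping $V_t$ would be inaccurate, since rare states may carry most of the expectation. However, the excess over a high cap is almost entirely due to one task at a time.

\begin{lemma}\label{lem:tail}
Let $s'$ be a random joint state with independent coordinates. Let $X$ be $V_t(s')$ or $V_t^+(s')$, and let $Y_i=v_{i,t}(s'_i)$. For $0<\rho\le R$, put
\[
\Gamma=\E[X\wedge R]+\sum_i\E(Y_i-R)_+ .
\]
Then $|\Gamma\wedge\rho-(\E X)\wedge\rho|\le4\rho^2/R$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

Define caps by $R_0=1$ and $R_{t+1}=4TR_t^2/\eta$. With $s'$ denoting the next state, put
\[
\tilde r_{i,t}(s_i,a_i)=r_{i,t}(s_i,a_i)+\E\big(v_{i,t+1}(s'_i)-R_{t+1}\big)_+ .
\]
For a load $x\in\mathbb R_+^d$, let
\[
\chi(x)=1\wedge\min_l\big((1+\eta-x_l/N_l)/\eta\big)_+ .
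\]
Thus $\chi(x)=1$ if $x\le N$, and $\chi(x)=0$ unless $x\le(1+\eta)N$. The \emph{surrogate} is defined by $\tilde V_T=0$ and
\begin{align}
\tilde Q_t(s,a)&=\chi\Big(\sum_i n_i\Big)\Big[R_t\wedge\Big(\sum_i\tilde r_{i,t}+\E\tilde V_{t+1}(s')\Big)\Big],\label{eq:sur}\\
\tilde V_t(s)&=\max\{\tilde Q_t(s,a):a\text{ satisfies \eqref{eq:comp}}\}.\label{eq:surV}
\end{align}

\begin{lemma}\label{lem:sandwich}
We have $\tilde V_0(s)\ge(V_0(s)\wedge1)-\eta$. If $\tilde Q_0(s,a)>0$, then the load of $a$ is at most $(1+\eta)N$ and $Q_0^+(s,a)\ge\tilde Q_0(s,a)-\eta$.
\end{lemma}
\begin{proof}
Let $\eta_t=\eta(T-t)/T$. We show by backward induction that
\[
(V_t\wedge R_t)-\eta_t\le\tilde V_t\le(V_t^+\wedge R_t)+\eta_t .
\]
Insert the bounds for $t+1$ in \eqref{eq:sur}, and apply Lemma~\ref{lem:tail} with $\rho=R_t$ and $R=R_{t+1}$. Its error is $\eta/T$. For $u\ge0$, the quantity $\rho\wedge(u+x)$ is a $1$-Lipschitz function of $x\wedge\rho$. Hence the bracket in \eqref{eq:sur} is at most $(Q_t^+\wedge R_t)+\eta_t$. For an action that attains $V_t$, the bracket is at least $(V_t\wedge R_t)-\eta_t$ and $\chi=1$. Finally, $\chi\le1$, and $\chi=0$ for actions that exceed $(1+\eta)N$. This proves the induction step and both claims.
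\end{proof}

\subsection{Solution to the Surrogate Problem}
Regard source $m$ as a single MDP with state $\mathbf s_m$. Its actions $\mathbf a_m$ are the joint actions of its tasks that satisfy \eqref{eq:comp}. In \eqref{eq:surV}, any combination of these actions is allowed. In this subsection, the source MDPs are listed explicitly, with total length $S$.

\begin{definition}[\textbf{Sketch}]
Let $z_m$ denote the state, or the state-action pair, of source $m$. For a positive integer $L$, an \emph{$L$-sketch} is a function
\[
F(z)=g\Big(\sum_{m=1}^M\phi_m(z_m)\Big)
\]
with the following properties. The \emph{statistics} $\phi_m$ take values in $[0,L]^D$, where $D\le L$. The \emph{outer function} $g:\mathbb R_+^D\to[0,L]$ is $L$-Lipschitz in the $\ell_1$ norm and satisfies $g(x)=g(x\wedge L)$.
\end{definition}

Sketches are approximately closed under both operations of dynamic programming. In the next two lemmas, $\xi>0$ is arbitrary and $L'$ depends only on $L$ and $\xi$. The new outer function depends only on $g$, $L$ and $\xi$. All computations take time $f(L,\xi)S^{O(1)}$.

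\begin{lemma}\label{lem:exp}
Given an $L$-sketch $F(s)$, one can construct an $L'$-sketch that is within $\xi$ of $\E[F(s')\mid s,a]$ for all $(s,a)$.
\end{lemma}
\begin{proof}
The function $u\mapsto g((-\ln u)\wedge L)$ on $[0,1]^D$ is $Le^L$-Lipschitz. A Bernstein polynomial $\sum_\alpha b_\alpha u^\alpha$, whose degree depends only on $L$ and $\xi$, approximates it within $\xi/2$. Substitute $u=\exp(-\sum_m\phi_m(\mathbf s'_m))$. By independence, the expectation of the polynomial is
\[
\sum_\alpha b_\alpha e^{-\sum_m\psi_{m,\alpha}},\qquad
\psi_{m,\alpha}=-\ln\E\, e^{-\langle\alpha,\phi_m(\mathbf s'_m)\rangle}.
\]
Each $\psi_{m,\alpha}$ lies in $[0,L\|\alpha\|_1]$ and depends only on $(\mathbf s_m,\mathbf a_m)$. These are the new statistics. Truncate their sums at a level $L'$ with $e^{-L'}\sum_\alpha|b_\alpha|\le\xi/2$, and clip the result to $[0,L]$. For large $L'$, this is an $L'$-sketch.
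\end{proof}

\begin{lemma}\label{lem:max}
Given an $L$-sketch $F(s,a)$, one can construct an $L'$-sketch that is within $\xi$ of $\max_aF(s,a)$ for all $s$. For any given $s$, one can also find an action whose value is within $\xi$ of this maximum.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

\begin{lemma}\label{lem:solve}
Given $s$ and $\xi>0$, one can compute, in time $f(\eta,\xi,T,d)S^{O(1)}$, an action $a$ satisfying \eqref{eq:comp} and a number $u$ such that
\begin{equation}\label{eq:cert}
\tilde V_0(s)-\xi\le u\le\tilde Q_0(s,a).
\end{equation}
\end{lemma}
\begin{proof}
The function $\tilde V_T=0$ is a sketch. Given a sketch that approximates $\tilde V_{t+1}$, apply Lemma~\ref{lem:exp}. Then append $d+1$ statistics for each source: its $d$ loads, each divided by $N_l$ and truncated at $2$, and its total reward $\tilde r$, truncated at $R_t$. These truncations do not affect \eqref{eq:sur}, so \eqref{eq:sur} defines a sketch that approximates $\tilde Q_t$. Lemma~\ref{lem:max} gives one for $\tilde V_t$.

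The recursion is nonexpansive in the supremum norm, so errors add. With accuracy $\xi/(8T)$ in each step, we obtain a sketch $F$ within $\xi/4$ of $\tilde Q_0$. Use Lemma~\ref{lem:max} to find $a$ that maximizes $F(s,\cdot)$ within $\xi/4$, and set $u=F(s,a)-\xi/4$.

Finite precision suffices. The outer functions do not depend on the instance, and rounding every statistic by $\xi'/M$ changes an $L$-sketch by at most $L^2\xi'$. Each step is applied to the rounded output of the previous one.
\end{proof}

\subsection{Sources with Many Tasks}
If $k_m\le k$ for all $m$, then $S\le\size^{O(k)}$. Larger sources cannot be listed. We first reduce their budgets to a constant. The same argument shows that large communication budgets can be tightened at little cost.

\begin{lemma}\label{lem:split}
Let $0<\sigma\le1/4$.
\begin{enumerate}[label=(\roman*),leftmargin=6mm]
\item Put $B=\lceil4T/\sigma^3\rceil$. Split each source with $C_m\ge2B$ into $G_m=\lfloor C_m/B\rfloor$ sources of budget $\lfloor C_m/G_m\rfloor$, assigning its tasks independently and uniformly. All computation budgets are then below $2B$, every feasible policy of the split system is feasible for the original one, and the expected optimum of the split system is at least $(1-2\sigma)\OPT$.
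\item Let the requirements be $n_{\max}$-bounded, and put $N_0=\lceil dTn_{\max}/\sigma^3\rceil$. If every budget $N_l\ge N_0$ is multiplied by $1-\sigma$, the optimum is at least $(1-4\sigma)\OPT$.
\end{enumerate}
\end{lemma}

After splitting, Assumption~\ref{as:first} leaves each source with polynomially many actions. Its exponentially many states are handled by sampling.

\begin{lemma}\label{lem:sample}
Suppose that Assumption~\ref{as:first} holds and that all $C_m<2B$. At any state reached within the horizon, a randomized algorithm finds, for the remaining slots, a pair $(a,u)$ such that $a$ satisfies \eqref{eq:comp} and \eqref{eq:cert} holds with probability at least $1-\xi/K$. It takes time $f(\eta,\xi,T,d,B)\size^{O(BT^2)}$.
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:split} and \ref{lem:sample}]
See Appendix~\ref{app:many}.
\end{proof}

\section{Scheduling Policy}\label{sec:policy}
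\subsection{Reoptimized Sketch Policy}
Lemmas~\ref{lem:sandwich} and \ref{lem:solve} have additive errors. These become relative errors once the rewards are divided by a number close to the current optimal value. By \eqref{eq:solo}, logarithmically many guesses for this number suffice. Algorithm~\ref{alg} tries them all and plays the action with the best certified value. Its \emph{explicit} version lists the sources and uses Lemma~\ref{lem:solve}. Its \emph{sampled} version splits the sources once and uses Lemma~\ref{lem:sample}.

\begin{algorithm}[t]
\caption{Reoptimized Sketch Policy}\label{alg}
Set $\eta\gets\varepsilon/(14T)$\\
In the sampled version, split the sources by Lemma~\ref{lem:split}(i) with $\sigma=\varepsilon/4$\\
\For{$t=0,\dots,T-1$}{
Observe $s$ and set $v\gets\max_iv_{i,t}(s_i)$\\
If $v=0$, idle and go to the next slot\\
\For{$\omega\in\{v,2v,\dots,2^{\lceil\log_2K\rceil}v\}$}{
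Form the surrogate for the remaining slots, with budgets $(1+\eta)^tN$ and rewards divided by $\omega$\\
Compute $(a_\omega,u_\omega)$ as in \eqref{eq:cert}, with $\xi=\eta$}
Choose $\omega$ to maximize $\omega(u_\omega-\eta)$\\
Play $a_\omega$ if its load is at most $(1+\eta)^{t+1}N$, and idle otherwise}
\end{algorithm}

\subsection{Performance Analysis}
\begin{theorem}\label{thm:main}
Consider problem \eqref{eq:main} with nonnegative rewards, and let $\varepsilon\in(0,1)$. In cases (a) and (b) below, Algorithm~\ref{alg} always satisfies \eqref{eq:comp}, uses at most $(1+\varepsilon)N$ in every slot, and has expected reward at least $(1-\varepsilon)\OPT$.
\begin{enumerate}[label=(\alph*),leftmargin=6mm]
\item If every source has at most $k$ tasks, the explicit version is deterministic and runs in time
\[
f(\varepsilon,T,d)\,\size^{O(k)}.
\]
\item Under Assumption~\ref{as:first}, for any numbers of tasks per source, the sampled version runs in time
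\[
f(\varepsilon,T,d)\,\size^{O(T^3/\varepsilon^3)}.
\]
\end{enumerate}
If the requirements are $n_{\max}$-bounded, both versions can be made to satisfy \eqref{eq:comm} exactly, with $f$ depending also on $n_{\max}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The constants in the exponents are absolute. For $k=1$, the constraints \eqref{eq:comp} are vacuous. If also $d=n_{\max}=1$, part (a) is an efficient polynomial-time approximation scheme for fixed-horizon restless bandits with arbitrary distinct arms and at most $N$ pulls per slot, for any $N$.

We now return to the discounted inference error.

\begin{theorem}\label{thm:aoi}
Fix $\gamma,\varepsilon\in(0,1)$, $d$ and $n_{\max}$, and let the requirements be $n_{\max}$-bounded. For all $M$, $k_m$, $C_m$ and $N$, there are feasible randomized polynomial-time policies with the following guarantees.
\begin{enumerate}[label=(\alph*),leftmargin=6mm]
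\item For AoI tasks with arbitrary weights, error functions and success probabilities,
\[
\bar p_\pi-\bar p_{opt}\le\varepsilon\,(\bar p_{\max}-\bar p_{opt}).
\]
\item For arbitrary tasks that satisfy Assumption~\ref{as:first} and $\bar p_l\le e_i\le\bar p_h$,
\[
\bar p_\pi-\bar p_{opt}\le\varepsilon\,(\bar p_h-\bar p_l)/(1-\gamma).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:aoi}.
\end{proof}

Unlike \cite[Theorem~1]{source}, Theorem~\ref{thm:aoi} needs no copies of the tasks and no growing budgets. Part (a) secures a $1-\varepsilon$ fraction of the largest possible reduction from $\bar p_{\max}$, even if a few heavily weighted tasks account for most of it.

\subsection{Limits of Approximation}
\begin{theorem}\label{thm:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, the following hold for feasible randomized polynomial-time policies for \eqref{eq:main}, even with one task per source.
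\begin{enumerate}[label=(\alph*),leftmargin=6mm]
\item If $T$ or $d$ is part of the input, no policy guarantees a constant fraction of $\OPT$, even with $n_{\max}=1$ and unit budgets.
\item If the requirements are unbounded integers, no policy guarantees a constant fraction larger than $15/16$, even with $T=3$ and $d=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Conclusion}
For a fixed horizon or discount factor, a fixed number of shared resources and bounded requirements, co-scheduling can be approximated arbitrarily well in polynomial time at every system size. Sources with unboundedly many tasks need Assumption~\ref{as:first}. The underlying reason is that the surrogate value function is close to a function of boundedly many sums over the sources.

Each step of the induction adds a bounded number of exponentials, so our $f$ is a tower of height $O(T)$. We make no practical claim for Algorithm~\ref{alg}. It remains open whether $f$ can be made elementary, whether the exponent in Theorem~\ref{thm:main}(b) can be made absolute, and whether Assumption~\ref{as:first} can be removed.

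\appendices
\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
The proof is the same for both budgets, and we omit $t$. Let $V(s;J)$ be the optimal value when only the tasks in $J$ are present. It depends only on their states. It is nondecreasing in $J$, because additional tasks can idle.

Let $z_i$ be the expected reward of task $i\in J$ under a policy that attains $V(s;J)$. A subsystem $J'\subseteq J$ can follow this policy by simulating the missing tasks, and doing so is feasible. Hence
\begin{equation}\label{eq:xos}
\sum_{i\in J}z_i=V(s;J),\qquad\sum_{i\in J'}z_i\le V(s;J').
\end{equation}
In particular, $0\le z_i\le v_i(s_i)$.

\emph{Lower bound on $\Gamma$.} Let $J$ contain each task with probability $\lambda$, independently of the other tasks and of $s'$. Put $X'=V(s';J)\le X$. The mean of $X'$ is continuous in $\lambda$ and runs from $0$ to $\E X$. Choose $\lambda$ so that $\E X'=(\E X)\wedge\rho$.

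Take the shares \eqref{eq:xos} for $(s',J)$. Let $z_*$ be the largest share, or $0$ if $J$ is empty. Then
\begin{align}
(X'-R)_+&\le(z_*-R)_++(X'-z_*)\mathbf 1\{X'>R\}\nonumber\\
&\le\sum_i(Y_i-R)_++\frac{X'(X'-z_*)}{R}.\label{eq:excess}
\end{align}
Since $\sum_iz_i^2\le z_*X'$, we have $X'(X'-z_*)\le\sum_{i\ne j}z_iz_j$, where the sum is over ordered pairs. Let $A$ be a uniformly random subset of the tasks. By \eqref{eq:xos},
\[
\tfrac14\sum_{i\ne j}z_iz_j\le\E_A\big[V(s';J\cap A)\,V(s';J\setminus A)\big].
\]
For fixed $A$, the two factors are independent, and each has mean at most $\E X'\le\rho$. Thus $\E[X'(X'-z_*)]\le4\rho^2$. Take expectations in \eqref{eq:excess} and add $\E[X'\wedge R]\le\E[X\wedge R]$. This gives $\E X'\le\Gamma+4\rho^2/R$. As $\E X'\le\rho$, we obtain
\[
(\E X)\wedge\rho\le(\Gamma\wedge\rho)+4\rho^2/R.
\]

\emph{Upper bound on $\Gamma$.} There is nothing to prove if $\E X\ge\rho$. Otherwise, $X\ge\max_iY_i$ implies $\Pr(\max_iY_i>R)\le\rho/R$. It also implies
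\[
(X-R)_+\ge\sum_i(Y_i-R)_+\mathbf 1\{Y_j\le R\text{ for all }j\ne i\},
\]
because at most one term of the sum is nonzero. By independence,
\[
\E X\ge(1-\rho/R)\Gamma\ge(\Gamma\wedge\rho)-\rho^2/R.
\]
This proves the lemma.

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}
Fix $s$ and write $F(s,a)=g(\sum_mx_m(\mathbf a_m))$, where $x_m(\mathbf a_m)\in[0,L]^D$. Put $F^*=\max_aF(s,a)$. Choose $\zeta\le\xi/(8L^3)$ with $1/\zeta$ an integer, and let $b=DL/\zeta$.

\emph{Step 1: Boxes and plans.} For $y\in\zeta\mathbb Z^D\cap[0,L]^D$, let $H=\{l:y_l<L\}$ and
\[
\mathcal B_y=\{x:\ x\ge y,\ \ x_l\le y_l+\zeta\text{ for }l\in H\}.
\]
These boxes cover $\mathbb R_+^D$, and $|g-g(y)|\le LD\zeta$ on $\mathcal B_y$.

Let $\Theta_H$ consist of the vectors $\theta\in\zeta\mathbb Z^D\cap[-1,1]^D$ with $\theta_l\ge0$ for $l\notin H$. Its least element $\theta_H$ equals $-1$ on $H$ and $0$ elsewhere. Put $\ell_y(\theta)=\min_{x\in\mathcal B_y}\langle\theta,x\rangle$. This minimum is attained in $[0,L]^D$.

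The clipped small options of source $m$ form the set
\[
Z_m^H=\{x_m(\mathbf a_m)\wedge\zeta:\ x_{m,l}(\mathbf a_m)\le\zeta\text{ for all }l\in H\}.
\]
Let $h_m^H(\theta)=\max_{z\in Z_m^H}\langle\theta,z\rangle$. If $Z_m^H$ is empty, set $h_m^H\equiv-(DL+1)$.

A \emph{plan} consists of a grid point $y$, a set $E$ of at most $b$ sources, and an action for each $m\in E$, with vector $x_m$. Its \emph{defect} is
\begin{equation}\label{eq:defect}
\Delta=\max_{\theta\in\Theta_H}\Big[\ell_y(\theta)-\sum_{m\in E}\langle\theta,x_m\rangle-\sum_{m\notin E}h_m^H(\theta)\Big].
\end{equation}
Taking $\theta=0$ shows that $\Delta\ge0$. The \emph{score} of the plan is $(g(y)-L\Delta)_+$. Since $g\le L$, the score is zero whenever $\Delta\ge1$.

\emph{Step 2: Some plan has score at least $F^*-L^2\zeta$.} Take an optimal joint action, with vectors $x_m$, and a box $\mathcal B_y$ that contains their sum. For each coordinate $l$, put into $E$ all sources with $x_{m,l}>\zeta$, or any $L/\zeta$ of them if there are more. Then $|E|\le b$.

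For $l\in H$, the sum is at most $L$, so all such sources are included. Every $m\notin E$ therefore has $x_m\wedge\zeta\in Z_m^H$. Clip the vectors of these sources at $\zeta$. In each coordinate, either the sum is unchanged, or $l\notin H$ and $E$ alone contributes at least $L$. The clipped sum thus lies in $\mathcal B_y$. Hence $\Delta=0$, and the score is $g(y)\ge F^*-L^2\zeta$.

\emph{Step 3: Every plan yields an action whose value is at least its score minus $3L^3\zeta$.} If the score is zero, any action will do, so suppose it is positive. Then $Z_m^H$ is nonempty for all $m\notin E$. Indeed, $\ell_y(\theta_H)\ge-DL$, and every subtracted term in \eqref{eq:defect} is nonpositive at $\theta_H$, so an empty set would give $\Delta\ge1$.

Consider the polytope
\[
\Pi=\sum_{m\in E}x_m+\sum_{m\notin E}\operatorname{conv}Z_m^H\subseteq\mathbb R_+^D.
\]
By linear programming duality, its $\ell_1$ distance to $\mathcal B_y$ is the maximum of the bracket in \eqref{eq:defect} over all real $\theta\in[-1,1]^D$ that are nonnegative outside $H$. Round a maximizer down to the grid. This does not increase $\langle\theta,x\rangle$ for any $x\ge0$, and it decreases $\ell_y$ by at most $DL\zeta$. The distance is therefore at most $\Delta+DL\zeta$.

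Find a nearest point of $\Pi$ by linear programming. Its representations by convex weights are described by $D$ equations and one normalization for each $m\notin E$. In a basic solution, at most $D$ sources have more than one positive weight. Give each of them any one of its options in $Z_m^H$. This moves the point by at most $D^2\zeta$.

Now undo the clipping. Only coordinates outside $H$ change, and they increase, so the distance to $\mathcal B_y$ does not grow. The resulting joint action has value at least
\[
g(y)-L(\Delta+DL\zeta+D^2\zeta+D\zeta)\ge g(y)-L\Delta-3L^3\zeta.
\]

\emph{Step 4: The best score is close to a sketch.} Round all vectors $x_m(\mathbf a_m)$ and all numbers $h_m^H(\theta)$ down to multiples of $\zeta/b$. The \emph{type} of source $m$ in state $\mathbf s_m$ consists of its set of rounded vectors and its list of rounded numbers, over all $H$ and $\theta\in\Theta_H$. The number of possible types depends only on $L$ and $\zeta$. The new statistics of a source are the indicators of the types, together with
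\[
\alpha_m^H=-h_m^H(\theta_H),\qquad\beta_m^{H,\theta}=h_m^H(\theta)-h_m^H(\theta_H).
\]
They are bounded and depend only on $\mathbf s_m$. They are nonnegative because $\theta_H\le0$ and $\theta\ge\theta_H$. Denote their sums over $m$ by $\nu_\tau$ for type $\tau$, by $\alpha^H$, and by $\beta^{H,\theta}$. Then
\[
\sum_{m\notin E}h_m^H(\theta)=\beta^{H,\theta}-\alpha^H-\sum_{m\in E}h_m^H(\theta).
\]

A \emph{pattern} consists of a grid point $y$ and a list of at most $b$ pairs, each made of a type and one rounded vector of that type. The number of patterns depends only on $L$ and $\zeta$. Every plan has a pattern. A pattern that uses type $\tau$ exactly $\mu_\tau$ times comes from a plan if and only if $\mu_\tau\le\nu_\tau$ for all $\tau$.

Substitute the last identity in \eqref{eq:defect}, and replace the data of the sources in $E$ by their rounded values. The defect changes by at most $(D+1)\zeta$ and becomes
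\[
\hat\Delta=\max_{\theta\in\Theta_H}\big[\kappa_\theta+\alpha^H-\beta^{H,\theta}\big].
\]
Here $\kappa_\theta$ depends only on $\theta$ and the pattern, so $|\kappa_\theta|\le\kappa$ for some $\kappa=\kappa(L,\zeta)$. Define
\begin{equation}\label{eq:outer}
g'=\max_{\text{patterns}}\Big(g(y)-L\hat\Delta_+-L\sum_\tau(\mu_\tau-\nu_\tau)_+\Big)_+ .
\end{equation}
The counts $\nu_\tau$ are integers, so a pattern that comes from no plan contributes zero. Hence $g'$ is within $2L^2\zeta$ of the best score. It takes values in $[0,L]$ and is Lipschitz in the sums.

It remains to truncate the sums. Take $L'\ge\max(b,2\kappa+1)$, and note that $\beta^{H,\theta_H}=0$. Truncation at $L'$ leaves each term of \eqref{eq:outer} unchanged, for the following reasons.
\begin{itemize}[leftmargin=4mm]
\item A count above $b$ incurs no penalty.
\item If $\alpha^H\ge\kappa+1$, then $\theta_H$ gives $\hat\Delta\ge1$ before and after truncation, so the term is zero in both cases.
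\item If $\alpha^H<\kappa+1$, it is not truncated. An entry of $\hat\Delta$ with $\beta^{H,\theta}\ge L'$ is then negative before and after truncation, and does not affect $\hat\Delta_+$.
\end{itemize}
For large $L'$, formula \eqref{eq:outer} applied to the truncated sums is thus an $L'$-sketch. By Steps 2 and 3, it is within $5L^3\zeta\le\xi$ of $F^*$ for every $s$.

To find an action, take a best pattern among those that come from plans, and choose a plan with this pattern. Its score is within $4L^2\zeta$ of the best score. Step 3 gives an action of value at least $F^*-8L^3\zeta\ge F^*-\xi$.

\section{Proof of Lemmas~\ref{lem:split} and \ref{lem:sample}}\label{app:many}
\emph{Lemma~\ref{lem:split}.} Run an optimal policy on a shadow copy of the original system. Until a task is \emph{abandoned}, it takes the actions of its shadow, and the shadow copies its transitions. Afterwards the task idles and its shadow is simulated. The shadow trajectory has the law of an optimal run whatever the assignment and the coin tosses below, so it is independent of them.

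A task that is never abandoned earns the reward of its shadow, and every other task earns at least zero. It therefore suffices to bound the probability that a given task is abandoned, for each fixed shadow trajectory.

(i) The new budget $C'=\lfloor C_m/G_m\rfloor$ satisfies $B\le C'<2B$ and $G_mC'\le C_m$, which gives the first two claims. Keep each task independently with probability $1-\sigma$, and abandon the others at the start. Abandon a kept task when its shadow computes in a slot in which more than $C'$ kept shadows of its new source compute. The resulting policy is feasible for the split system.

Condition on task $i$ being kept and on its new source. In any slot, the number of other kept shadows that compute there is binomial. Its mean is at most $(1-\sigma)(C'+1)\le C'-\sigma C'/2$, and its variance is at most $C'$. By Chebyshev's inequality, it reaches $C'$ with probability at most $4/(\sigma^2B)\le\sigma/T$. Task $i$ is thus abandoned with probability at most $2\sigma$.

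(ii) Keep each task with probability $1-3\sigma$. Abandon all tasks as soon as the kept shadows exceed a reduced budget. Condition on task $i$ being kept, and fix a slot and a resource with $N_l\ge N_0$. Task $i$ uses at most $n_{\max}\le\sigma N_l$. The load of the other kept shadows has mean at most $(1-3\sigma)N_l$ and variance at most $n_{\max}N_l$. An overflow therefore has probability at most $n_{\max}/(\sigma^2N_l)\le\sigma/(dT)$. Task $i$ is abandoned with probability at most $4\sigma$.

\emph{Lemma~\ref{lem:sample}.} By Assumption~\ref{as:first}, a task can be non-idle only if it uses the processor in the current slot or has used it before. Hence at most $2BT$ tasks of a source are non-idle in any slot. At every reachable state, the source has at most $A=\size^{O(BT)}$ actions, and they can be enumerated.

For each source, build a tree of depth at most $T$ from its current state. At each node and for each action, draw $\nu$ independent successor states, and give each resulting child probability $1/\nu$. Keep the true loads and the true rewards $\tilde r$. The trees are explicit source MDPs with $O(KT(\nu A)^T)$ nodes in total.

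Condition on all trees down to depth $t$. Fix one node of depth $t$ and one action in each tree. Consider the average of the true function $\tilde V_{t+1}$ over all combinations of children, one from each tree. Index the children by $\mathbb Z_\nu$. This average is the mean, over all shift vectors $(j_m)_m$, of
\[
\frac1\nu\sum_{j\in\mathbb Z_\nu}\tilde V_{t+1}\big((\mathbf s_m^{(j+j_m)})_m\big).
\]
Each such expression averages $\nu$ independent samples that have the correct law and lie in $[0,R_T]$. By convexity of the exponential function, Hoeffding's bound applies to their mean \cite[Sec.~5]{hoeffding}. The deviation from $\E\tilde V_{t+1}(s')$ thus exceeds $\xi/(3T)$ with probability at most $2\exp(-2\nu\xi^2/(3TR_T)^2)$.

There are at most $T(\nu A)^{KT}$ choices of depth, nodes and actions. For a suitable $\nu=f\cdot\size^2$, a union bound shows that no deviation exceeds $\xi/(3T)$, with probability at least $1-\xi/K$. On this event, backward induction shows that the surrogate of the trees is within $\xi/3$ of $\tilde Q_0(s,a)$ for every $a$. Apply Lemma~\ref{lem:solve} to the trees with accuracy $\xi/3$, and subtract $\xi/3$ from the number it returns. This gives \eqref{eq:cert} in the stated time.

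\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
In the sampled version, condition on the split and work in the split system. Let $V^{(j)}_t$ and $Q^{(j)}_t$ be the optimal value and action value functions for the budgets $(1+\eta)^jN$. Fix a slot $t$ and the current state $s$, and put $V=V^{(t)}_t(s)$. We claim that the action $a$ played satisfies
\begin{equation}\label{eq:step}
\E\big[Q_t^{(t+1)}(s,a)\big]\ge(1-7\eta)V.
\end{equation}
This is trivial if $V=0$, so let $V>0$.

There are at most $K$ scales. Hence \eqref{eq:cert} holds for all of them with probability at least $1-\eta$, and surely in the explicit version. Suppose that it does. By \eqref{eq:solo}, some scale satisfies $V\le\omega\le2V$. For this scale, Lemma~\ref{lem:sandwich} gives $u_\omega\ge V/\omega-2\eta$, so
\[
\omega(u_\omega-\eta)\ge V-3\eta\omega\ge(1-6\eta)V>0.
\]
The chosen scale has at least this value of $\omega(u_\omega-\eta)$. Its action therefore has $\tilde Q_0\ge u_\omega>0$. By Lemma~\ref{lem:sandwich}, the action passes the load test, and
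\[
Q_t^{(t+1)}(s,a_\omega)\ge\omega(u_\omega-\eta)\ge(1-6\eta)V.
\]
Since all values are nonnegative, \eqref{eq:step} follows.

Now $Q_t^{(t+1)}(s,a)=\sum_ir_{i,t}+\E V_{t+1}^{(t+1)}(s')$. Backward induction with \eqref{eq:step} shows that the expected reward from slot $t$ onward is at least $(1-7\eta)^{T-t}V_t^{(t)}(s)$. For $t=0$, the factor is at least $1-\varepsilon/2$. By Lemma~\ref{lem:split}(i), splitting costs at most another factor $1-\varepsilon/2$.

Every action played satisfies \eqref{eq:comp} and has load at most $(1+\eta)^TN\le(1+\varepsilon)N$. The running times follow from Lemma~\ref{lem:solve} with $S\le\size^{O(k)}$, and from Lemma~\ref{lem:sample} with $B=O(T/\varepsilon^3)$.

Finally, let the requirements be $n_{\max}$-bounded. Reduce the large budgets by Lemma~\ref{lem:split}(ii) with $\sigma=\varepsilon/8$. Run the algorithm on the reduced instance with accuracy $\varepsilon/2$, and decrease $\eta$ until $(1+\eta)^T\le1+1/N_0$. This change of $\eta$ affects only $f$. A reduced budget gives a load of at most $(1+1/N_0)(1-\sigma)N_l\le N_l$. A budget $N_l<N_0$ gives an integer load below $N_l+1$. Thus \eqref{eq:comm} holds, and the expected reward is at least $(1-\varepsilon/2)^2\OPT$.

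\section{Proof of Theorem~\ref{thm:aoi}}\label{app:aoi}
Give task $i$ the reward $\max e_i-e_i\ge0$. The expected discounted reward of a policy is then $W_\pi=K(\bar p_{\max}-\bar p_\pi)$. Let $W^*$ be its maximum. Choose the least $T$ with $\gamma^T\le\varepsilon/2$, and let $W_T$ be the maximum over feasible policies that idle from slot $T$ onward.

Maximizing over these policies is an instance of \eqref{eq:main}. The reward of slot $t$ is multiplied by $\gamma^t$. The expected discounted reward of idling from slot $T$ onward, found by solving one linear system per task, is added in slot $T-1$. AoI tasks satisfy Assumption~\ref{as:first}. In both cases, Theorem~\ref{thm:main} therefore gives a feasible policy with $W_\pi\ge(1-\varepsilon/2)W_T$.

(b) Put $W_{\max}=K(\bar p_h-\bar p_l)/(1-\gamma)$. Then $W_T\le W_{\max}$ and $W_T\ge W^*-\gamma^TW_{\max}$. Hence $W^*-W_\pi\le\varepsilon W_{\max}$.

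(a) Take an optimal policy. Attribute the reward of each task in each slot to the feature that the receiver holds.

First consider the initial features and those sent before slot $T$. Whenever the optimal policy holds one of them, so does the policy that follows it for $T$ slots and then idles. As rewards are nonnegative, these features contribute at most $W_T$.

Next consider the features sent from slot $T$ onward. A scheduler can simulate the first $T$ slots privately and play the rest of the policy starting at slot $0$. Neither the success probabilities nor the requirements depend on the age, so its deliveries have the same law, shifted by $T$ slots. Each delivered feature passes through the same ages. These features therefore contribute at most $\gamma^TW^*$.

It follows that $W_T\ge(1-\gamma^T)W^*$, and so $W_\pi\ge(1-\varepsilon)W^*$. This is the stated inequality.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
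(a) For every constant $c>1$, it is NP-hard to distinguish graphs with an independent set of a given size from graphs in which all independent sets are $c$ times smaller \cite{zuckerman}. Given a graph, create one task per vertex and one slot per edge, with $d=1$ and $N=1$. A task earns $1$ at the end if it used the channel in the slots of all its edges. The rewarded tasks of any run form an independent set, and every independent set can be achieved. Alternatively, take $T=1$ and one unit resource per edge. In either case, a policy with a constant ratio finds an independent set within a constant factor of the largest, with constant probability.

(b) For every $\delta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than a $7/8+\delta$ fraction of the clauses \cite{hastad}. Given a formula with clauses $1,\dots,h$, set $N=4h$.

Create one task for each variable. In slot $0$, it chooses a truth value without using channels. It may then select a clause $j'$ that this value satisfies, and it earns $1$ if it uses $2h+j'$ channels in slot $1$ and $3h+1-j'$ channels in slot $2$. One further task moves to a uniformly random clause $j$ after slot $0$. It earns $1$ if it uses $2h-j$ channels in slot $1$ and $h-1+j$ channels in slot $2$.

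No two variable tasks fit together in slot $1$. A variable task fits with the clause task in slot $1$ if and only if $j'\le j$, and in slot $2$ if and only if $j'\ge j$. Given the assignment chosen in slot $0$, the best expected reward is therefore $1$ plus the fraction of clauses that it satisfies.

For a satisfiable formula, $\OPT=2$. A policy with ratio $15/16+\delta$ then chooses an assignment that satisfies an expected fraction of at least $7/8+2\delta$. This fraction exceeds $7/8+\delta$ with probability at least $\delta$, which implies $\mathrm{NP}=\mathrm{RP}$.

\end{document}
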